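# A common limit for graph-based ranks in fixed dimension $d\ge 3$ and its application to two-sample testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based ranks are read off a sequence of edge-disjoint optimal graphs on the observations. For matchings and Hamiltonian paths, each graph solves a global optimization problem on the edges left by its predecessors, and it has been unclear what the resulting ranks estimate. We answer this for $N$ observations with an arbitrary density on a Euclidean space or complete Riemannian manifold of fixed dimension $d\ge3$, when $k\to\infty$ and $k/N\to0$. Up to $o(Nk)$ edges, the first $k$ minimum distance matchings form the $k$-nearest neighbor graph, and the first $k$ shortest Hamiltonian paths or minimum spanning trees form the $2k$-nearest neighbor graph. All four constructions thus have the same explicit population ranks. The proof rests on a sharp inequality for intersecting balls and needs no moment or smoothness condition.

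In the same regime, the RISE test of Zhou and Chen is consistent on all four graphs. With overall ranks on matchings or paths, it has a $\chi_2^2$ null limit for every non-uniform density. It also detects scale changes of order $N^{-1/2}$ for every positive $C^1$ density on $\mathbb R^d$ with finite Fisher information for scale, whereas edge counts on the same matchings do not. For Gaussian data, the Pitman efficiency of its scale component is at least $\frac3\pi\cdot\frac d{d+3}$.

**Keywords:** Graph-based rank; successive optimal matchings; Euclidean optimization; Pitman efficiency

## 1. Introduction

### 1.1. Successive similarity graphs

Univariate ranks estimate the distribution function, and the efficiency theory of rank tests starts from this fact. Zhou and Chen (2023) defined ranks for multivariate and non-Euclidean data from $k$ successive optimal graphs, and built a two-sample test, RISE, on them. Their simulations favor ranks over edge counts, and they leave the choice of the graph open. To study either matter, one needs to know what the graphs look like when $k$ is large. The state of knowledge differs among their four constructions.

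- The **$k$-nearest neighbor graph** ($k$-NNG) is local by definition. Its tests were studied by Schilling (1986) and Henze (1988) for fixed $k$, and by Kanekar (2025) for growing $k$. Its ranks estimate the metric distribution function of Wang et al. (2024).
- The **$k$-minimum spanning tree** ($k$-MST) goes back to Friedman and Rafsky (1979), and Henze and Penrose (1999) proved consistency for $k=1$. Janson and Sorkin (2022) analyzed successive spanning trees when the edge weights are independent.
- The **$k$-minimum distance pairing** ($k$-MDP) extends the matching of Rosenbaum (2005), whose test is consistent (Arias-Castro and Pelletier, 2016). Successive matchings were used by Ruth and Koyak (2011). Removing one edge can rearrange an optimal matching along a long alternating cycle, and the change affects all later matchings.
- The **$k$-shortest Hamiltonian path** ($k$-SHP) extends the path of Biswas et al. (2014). The lengths of the first path and the first matching obey laws of large numbers with unknown constants (Beardwood et al., 1959; Yukich, 1998).

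We know of no earlier description of the $k$-MDP or the $k$-SHP of a random sample for growing $k$. Null limit theorems for such graphs (Zhu and Chen, 2024; Zhou and Chen, 2023) are stated under conditions on the realized graph.

We show that, for densities in fixed dimension $d\ge3$ and $1\ll k\ll N$, the four constructions agree to first order (Section 2). The difficulty lies in the matchings and paths; the other two cases take a few additional lines. After recalling the test statistics (Section 3), we derive their consistency, null limits and local power (Section 4). Section 5 discusses the limits of these results. All proofs are in the appendices.

## 2. Graph-based ranks and their population versions

### 2.1. Definitions

Let $Z_1,\dots,Z_m\sim F_X$ and $Z_{m+1},\dots,Z_N\sim F_Y$ be independent, with $n=N-m$. A single sample is the case $F_X=F_Y$.

**Assumption A.** The sample space is Euclidean $\mathbb R^d$ or a complete connected Riemannian manifold, of fixed dimension $d\ge3$ and with geodesic distance $D$. The laws $F_X,F_Y$ are fixed and have densities $f_X,f_Y$ with respect to volume. As $N\to\infty$,
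$$m/N\to p\in(0,1),\qquad k\to\infty,\qquad k/N\to0 .$$

Put $q=1-p$ and $f=pf_X+qf_Y$, and let $P$ be the law with density $f$. The volume of the unit ball of $\mathbb R^d$ is $v_d$.

Starting from the empty graph $G_0$, set $G_l=G_{l-1}\cup G_l^*$. The layer $G_l^*$ has the least total length among the graphs of a given kind that share no edge with $G_{l-1}$. The four kinds are:

- one outgoing edge at each vertex (NNG);
- a spanning tree, or a maximal forest if the remaining graph is disconnected (MST);
- a matching with $\lfloor N/2\rfloor$ edges (MDP);
- a Hamiltonian path (SHP).

By Dirac's theorem, the layers exist for $l\le N/4$. Ties between optimizers are resolved by any measurable rule that ignores the sample labels.

Let $b=1$ for the NNG and MDP, let $b=2$ for the MST and SHP, and put
$$K=bk .$$
We view $G_k$ as a set of ordered pairs, with an undirected edge contributing both orders. Then $|G_k|\le NK$.

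The *graph-induced rank* of $(i,j)$ is $\sum_{l\le k}\mathbb 1\{(i,j)\in G_l\}$. Its *overall rank* is its position when the edges of $G_k$ are listed from longest to shortest, and is zero off $G_k$. We consider three weight matrices $W$ with entries in $[0,1]$:

- (E) the edge indicator $\mathbb 1\{(i,j)\in G_k\}$;
- (G) the graph-induced rank divided by $k$;
- (O) the overall rank divided by the number of edges ranked.

### 2.2. The common limit

Let $\rho(x,y)=P\{z:D(x,z)\le D(x,y)\}$ be the metric distribution function. Spheres have zero volume, so $\rho(x,Z)$ is uniform on $[0,1]$ when $Z\sim P$. Define
$$u_{ij}=\frac NK\,\rho(Z_i,Z_j),\qquad G_k^\circ=\{(i,j):i\ne j,\ u_{ij}\le1\}.$$
Whether a pair belongs to $G_k^\circ$ depends on that pair alone.

**Theorem 1 (Limit of the graphs).** *Under Assumption A, each of the $k$-NNG, $k$-MST, $k$-MDP and $k$-SHP satisfies*
$$\mathbb E\,|G_k\,\triangle\,G_k^\circ|=o(Nk).$$
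*In particular, the $k$-MDP differs from the $k$-NNG in $o_P(Nk)$ edges. The $k$-SHP and the $k$-MST differ from the $2k$-NNG in $o_P(Nk)$ edges.*

The proof, in Appendix B, does not track the optimizers. It shows that deleting a given number of edges cannot raise the local cost of the next layer by more, to first order, than deleting the shortest ones would. Adding these bounds over the layers leaves no room for $G_k$ to miss many short edges. Linear programming duality reduces the deletion bound to the following inequality.

**Lemma 2 (Intersecting balls).** *Let $d\ge3$, let $B\subset\mathbb R^d$ be a ball of radius $A$, and let $\varphi:B\to[0,L]$ be a measurable function with finitely many values. Put*
$$\Omega=\{(x,y)\in B^2:\ \varphi(x)\varphi(y)>0,\ \|x-y\|<\varphi(x)+\varphi(y)\}.$$
*If $\operatorname{vol}(\Omega)\le v_dr^d\operatorname{vol}(B)$ for some $r>0$, then*
$$\frac1{\operatorname{vol}(B)}\int_B\varphi\ \le\ \frac r2\Big(1+\frac LA\Big)^{d/2}.$$

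Appendix A contains the proof. The constant function $\varphi=r/2$ shows that the bound is sharp as $A\to\infty$.

We turn to the ranks. Let $\Psi(t)=\int(1-tf)_+\,dP$. This is the survival function of $U/f(Z)$, where $U$ is uniform on $[0,1]$ and independent of $Z\sim P$. For $0\le u\le1$, define
$$\omega(x,u)=1\ \text{ for (E)},\qquad \omega(x,u)=1-u\ \text{ for (G)},\qquad \omega(x,u)=\Psi\big(u/f(x)\big)\ \text{ for (O)},$$
and set $\omega(x,u)=0$ for $u>1$.

**Theorem 3 (Population ranks).** *Under Assumption A, for each of the four graphs and each of the three weights,*
$$\mathbb E\sum_{i\ne j}\big|W_{ij}-\omega(Z_i,u_{ij})\big|=o(Nk).$$
*For the overall rank, the row averages $\bar W_i=K^{-1}\sum_jW_{ij}$ satisfy $N^{-1}\sum_i\mathbb E|\bar W_i-a(Z_i)|\to0$, where*
$$a(x)=\int\chi\Big(\frac{f(x)}{f(y)}\Big)P(dy),\qquad \chi(t)=\begin{cases}t/2,&t\le1,\\ 1-1/(2t),&t>1.\end{cases}\tag{1}$$

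The score $a(x)$ is strictly increasing in $f(x)$. It is a smoothed rank of the density at $x$, so the overall ranks order the observations from dense regions to sparse ones.

The limit also gives the length of a single late layer. In contrast to the first layer, the constant is explicit.

**Corollary 4.** *Under Assumption A, suppose that the sample space is $\mathbb R^d$ and that $f$ has bounded support. The length of the $k$th matching ($b=1$), or of the $k$th Hamiltonian path ($b=2$), is*
$$(1+o_P(1))\,\frac{bN}2\Big(\frac{bk}{Nv_d}\Big)^{1/d}\int f^{1-1/d}.$$

Theorem 3 and Corollary 4 are proved in Appendix C.

## 3. Two-sample test statistics

### 3.1. Problem and background

We test $H_0:F_X=F_Y$ against $F_X\ne F_Y$. Bhattacharya (2019) showed that the classical edge-count tests on sparse geometric graphs have zero Pitman efficiency. Positive efficiency is available from depth ranks (Liu and Singh, 1993) and optimal transport ranks (Deb et al., 2021). For graph-based change-point statistics, Wu et al. (2026) express local power through a squared correlation with the score, under conditions on the graphs, and evaluate it for complete kernel graphs. Chen (2026) studies how dimension affects the scale power of nearest neighbor statistics.

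For RISE, Zhou and Chen (2023) give six sufficient conditions for a $\chi^2_2$ limit. For the overall rank on the $k$-MDP with $k>1$, they verify four and examine the other two numerically. Their large-sample consistency theorem concerns the graph-induced rank on the NNG and MST with bounded $k$.

### 3.2. Test statistics on graph-based ranks

For the NNG, replace $W$ by $(W+W^{\mathsf T})/2$. Let $U_x=\sum_{i,j\le m}W_{ij}$ and $U_y=\sum_{i,j>m}W_{ij}$, and put
$$U_w=\frac{(n-1)U_x+(m-1)U_y}{N-2},\qquad U_{\rm diff}=U_x-U_y .$$
Standardizing by the permutation mean and variance gives $Z_w$ and $Z_{\rm diff}$. A component with zero variance is set to zero. The RISE statistic is
$$T_R=Z_w^2+Z_{\rm diff}^2 .$$
With weight (E), it is the generalized edge-count statistic of Chen and Friedman (2017).

By Zhou and Chen (2023, Theorem 1 and Appendix D), the permutation variance of $U_w$ is
$$\sigma_w^2(W)=\frac{2m(m-1)n(n-1)}{(N-2)^2(N-3)}\big\{(N-2)V_d-2(N-1)V_r\big\}.\tag{2}$$
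Here $V_d$ is the empirical variance of the off-diagonal entries of $W$, and $V_r$ is that of the row means $(N-1)^{-1}\sum_jW_{ij}$. In particular, $\sigma_w^2(W)\le C\sum_{i,j}W_{ij}^2$.

## 4. Asymptotic properties

**Theorem 5 (Consistency).** *Suppose that Assumption A holds and $F_X\ne F_Y$. For each of the four graphs and each of the three weights, the level $\alpha$ test based on $T_R$ has power tending to one. This holds with either $\chi^2_2$ or permutation critical values.*

The proof is in Appendix D.

For local power, let $P$ have density $f$. Let $(P_\theta)$ be a one-parameter family with $P_0=P$ that is differentiable in quadratic mean at zero, with score $h$. Consider
$$F_X=P,\qquad F_Y=P_{\tau/\sqrt N},\tag{3}$$
where $\tau=0$ gives the null hypothesis.

**Theorem 6 (Null limit and local power).** *Let the sample space, $m$ and $k$ be as in Assumption A, and let (3) hold.*

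1. *For each graph and each weight, $Z_w\to N(0,1)$ in distribution. For a given weight and a given $K$, the statistics $Z_w$ of the different graphs differ by $o_P(1)$.*
2. *Use the overall rank on the $k$-MDP or the $k$-SHP, and suppose that $f$ is not $P$-almost surely constant. Then $(Z_w,Z_{\rm diff})\to N_2\big((0,\delta),\mathbf I_2\big)$ and $T_R\to\chi_2^2(\delta^2)$ in distribution, where*
$$\delta=-\tau\sqrt{pq}\ \frac{\operatorname{Cov}_P(a,h)}{\sqrt{\operatorname{Var}_P(a)}} .$$

The proof is in Appendix E. No condition on the realized graph is required.

The theorem isolates what the overall ranks contribute. On the $k$-MDP with $N$ even, weights (E) and (G) have constant row sums. Then $T_R=Z_w^2$, whose limit under (3) does not depend on $\tau$. Overall ranks on the same edges have nontrivial local power whenever $\operatorname{Cov}_P(a,h)\neq0$.

The two-sample score test in the family $(P_\theta)$ has noncentrality $\tau^2pq\operatorname{Var}_P(h)$. The Pitman efficiency of $Z_{\rm diff}$ relative to it is therefore $\operatorname{Corr}_P(a,h)^2$. For scale changes, this is positive for every regular density.

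**Corollary 7 (Scale alternatives).** *In the setting of Theorem 6(2), let $f$ be a positive $C^1$ density on $\mathbb R^d$ with $I=\int(d+x\cdot\nabla\log f)^2f<\infty$. Let $P_\theta$ be the law of $e^\theta Z$, and put $\Delta=\log f(Z)-\log f(Z')$, where $Z,Z'\sim P$ are independent. Then*
$$\operatorname{Corr}_P(a,h)^2\ \ge\ \frac{3d^2}{4I}\Big\{\mathbb E\big[(1+|\Delta|)e^{-|\Delta|}\big]\Big\}^2>0 .$$
*For every nonsingular centered Gaussian law, the efficiency is at least $\dfrac3\pi\cdot\dfrac d{d+3}$.*

The proof is in Appendix F. The constant $3/\pi$ is the classical efficiency of the Wilcoxon test for a Gaussian shift.

**Remark 8.** The results hold however slowly $k$ grows. By a diagonal argument, the limits in Theorem 6 therefore also hold when first $N\to\infty$ and then $k\to\infty$. For a given alternative with $\delta\ne0$, a sufficiently large fixed $k$ already gives nontrivial limiting power, using $O(N)$ edges.

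## 5. Discussion and conclusion

### 5.1. The role of the dimension

Lemma 2 uses a property of spheres in $\mathbb R^3$, and it is false on the line. For $\varphi(x)=\operatorname{dist}(x,\mathbb Z)$, the set $\Omega$ has measure $3/4$ per unit length. This corresponds to $r=3/8$, while the mean of $\varphi$ is $1/4>r/2$. We do not know whether Theorem 1 holds for matchings in the plane, or when the cost is a power of the distance.

The theorems keep $d$ fixed and give no rate. They do not describe samples whose dimension is comparable to their size, or the regime $k\asymp N$.

### 5.2. What the first-order limit leaves open

For weights (E) and (G), the limiting row average is constant. The same is true for weight (O) when $P$ is uniform on a set. In these cases $Z_{\rm diff}$ depends on lower-order fluctuations, and the four graphs may still behave differently.

Also, $a$ is a function of $f$, so it is uncorrelated with the score of a regular location family. The gain in Theorem 6(2) does not extend to shifts of order $N^{-1/2}$.

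### 5.3. Conclusion

For densities in fixed dimension $d\ge3$ and $1\ll k\ll N$, the four constructions give the same ranks to first order and asymptotically the same statistic $Z_w$. The choice of weight does matter. On matchings, the overall rank turns a test of zero Pitman efficiency into one whose scale component is close to parametric efficiency for Gaussian data of moderate dimension.

## Appendix A. Proof of Lemma 2

We spread a mass $\varphi(x)$ over a two-dimensional sphere of radius $\varphi(x)$ around each $x$, and apply the Cauchy–Schwarz inequality. Replacing balls by mass distributions is a device from the theory of packings (Blichfeldt, 1929).

Let $r_1,r_2,\dots$ be the positive values of $\varphi$, taken on the sets $B_1,B_2,\dots$. Let $E$ be a uniformly random three-dimensional subspace of $\mathbb R^d$. Given $E$, let $U,U'$ be independent and uniform on its unit sphere. Define the bounded function
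$$\mu_E(y)=\sum_ir_i\,\mathbb P(y-r_iU\in B_i\mid E).$$
Its integral is $\int_B\varphi$, and it vanishes outside a ball of radius $A+L$. Hence
$$\Big(\int_B\varphi\Big)^2\le\Big(1+\frac LA\Big)^d\operatorname{vol}(B)\ \mathbb E\int\mu_E^2 .\tag{A.1}$$
Expanding the square gives
$$\mathbb E\int\mu_E^2=\sum_{i,j}r_ir_j\ \mathbb E\operatorname{vol}\{x\in B_i:\ x+r_iU-r_jU'\in B_j\}.$$

The vector $r_iU-r_jU'$ has a rotation-invariant law in $\mathbb R^d$. By Archimedes' theorem, $U\cdot U'$ is uniform on $[-1,1]$. The length of the vector therefore has density $s/(2r_ir_j)$ on $(|r_i-r_j|,\,r_i+r_j)$, and the factors $r_ir_j$ cancel.

For $\vartheta$ uniform on the unit sphere of $\mathbb R^d$, let
$$\gamma(s)=\frac{\mathbb E\operatorname{vol}\{x:(x,x+s\vartheta)\in\Omega\}}{\operatorname{vol}(B)}\in[0,1].$$
Enlarging each interval to $(0,r_i+r_j)$, we obtain
$$\mathbb E\int\mu_E^2\le\frac{\operatorname{vol}(B)}2\int_0^\infty s\,\gamma(s)\,ds.\tag{A.2}$$

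In polar coordinates, the hypothesis on $\Omega$ reads $\int_0^\infty s^{d-1}(\gamma-\mathbb 1_{[0,r]})\,ds\le0$. Moreover, $(s-r^{2-d}s^{d-1})(\gamma(s)-\mathbb 1_{[0,r]}(s))\le0$ for every $s>0$. Together these give $\int_0^\infty s\gamma(s)\,ds\le r^2/2$. Substitution in (A.2) and (A.1) completes the proof. ∎

## Appendix B. Proof of Theorem 1

Given $Z_i$, the out-degree of $i$ in $G_k^\circ$ has mean $(1+o(1))K$ and variance $O(K)$, uniformly in $Z_i$. In the NNG, the out-neighborhoods of $i$ in $G_k$ and $G_k^\circ$ are nested, so the theorem follows for that graph. We now treat the other three. In B.2–B.5, edges are unordered.

### B.1. Local coordinates

Call $x$ *regular* if $f(x)>0$ and $x$ is a Lebesgue point of $f_X$ and $f_Y$. Then $P$-almost every point is regular. Fix a regular $x$, use normal coordinates at $x$, and take $\{K/(Nv_df(x))\}^{1/d}$ as the unit of length. Write $|yz|$ for geodesic distance in this unit, and $B_R$ for the ball of radius $R$ around $x$. On each fixed $B_R$ the following hold.

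- **(L1)** The ratio of geodesic to Euclidean distance tends to one, and $N\rho(y,z)/K=|yz|^d+o(1)$, both uniformly.
- **(L2)** The measure $K^{-1}\sum_i\delta_{Z_i}$ converges weakly to $\operatorname{vol}/v_d$, in probability.

Both follow from the Lebesgue point property, since the unit of length tends to zero. For (L2), we also use that the count in a bounded set has variance $O(K)$.

In B.2–B.5 we argue deterministically, along any sequence of configurations for which the convergence in (L2) holds. By the subsequence criterion, a conclusion valid for all large $N$ along every such sequence holds with probability tending to one.

Fix an integer $L$ that is large in terms of $d$, and put $A=L^3$. Let $V$ and $V^+$ be the sets of observations in $B_A$ and $B_{A+L}$, and let $\nu=|V|$. Constants $C$ depend only on $d$, and $N$ is large given $L$. We have
$$\nu=(1+o(1))KA^d,\qquad |V^+|\le(1+CL^{-2})\nu .$$

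### B.2. Short matchings and paths that avoid a given graph

**Lemma 9.** *For all large $N$, the following holds for every $t\in[0,1]$ and every graph $H$ on $V$ with at most $tK\nu/2$ edges. There is a graph $\Gamma$ on $V$, edge-disjoint from $H$, with*
$$\sum_{e\in\Gamma}(L-|e|)\ \ge\ \frac{b\nu}2\,(L-t^{1/d})-\frac{C\nu}L.\tag{B.1}$$
*It is a matching if $b=1$, and a union of vertex-disjoint paths if $b=2$.*

*Proof.* **Step 1: a fractional matching.** Over the pairs $e\notin H$ in $V$, consider the program
$$\Lambda=\max\Big\{\sum_e(L-|e|)x_e:\ 0\le x_e\le K^{-1/2},\ \sum_{e\ni v}x_e\le1\text{ for all }v\Big\}.$$
This is a discrete relative of transport with capacity constraints (Korman and McCann, 2015). By duality, there are $y_v\ge0$ such that
$$\Lambda=\sum_vy_v+K^{-1/2}\sum_{uv\notin H}(L-|uv|-y_u-y_v)_+ .\tag{B.2}$$

Put $\varphi_v=(L/2-y_v-1/L)_+$. Suppose that $uv\notin H$ satisfies
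$$\varphi_u\varphi_v>0\quad\text{and}\quad|uv|<\varphi_u+\varphi_v+1/L .\tag{B.3}$$
Then its term in the last sum of (B.2) exceeds $1/L$. Since $\Lambda\le L\nu/2$, there are at most $L^2K^{1/2}\nu=o(K\nu)$ such pairs. Including the edges of $H$, at most $(t+o(1))K\nu$ ordered pairs satisfy (B.3).

By (L2), we can partition $B_A$ into sets $C_v$, $v\in V$, each of volume $(1+o(1))v_d/K$ and within distance $o(1)$ of $v$, uniformly in $v$. To do so, cut $B_A$ into finitely many small cells with positive volume and null boundary, share each cell equally among its observations, and let the mesh tend to zero slowly.

Let $\varphi=\varphi_v$ on $C_v$. If the set $\Omega$ of Lemma 2 meets $C_u\times C_v$ with $u\ne v$, then (B.3) holds. The diagonal blocks have total volume $o(1)$. Thus
$$\operatorname{vol}(\Omega)\le(t+o(1))\,v_d\operatorname{vol}(B_A).$$
Lemma 2 gives $\nu^{-1}\sum_v\varphi_v\le t^{1/d}/2+C/L$. Since $y_v\ge L/2-1/L-\varphi_v$,
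$$\Lambda\ge\sum_vy_v\ge\frac\nu2(L-t^{1/d})-\frac{C\nu}L .$$

**Step 2: rounding.** Take an optimal $(x_e)$. It vanishes on edges longer than $L$. Let $c=2$ if $b=1$, and $c=L^2$ if $b=2$. Color the vertices independently and uniformly with $1,\dots,c$. Give weight $cx_e$ to each edge between colors $j$ and $j+1$ for some $j<c$, and weight zero to the others. The weighted sum of $L-|e|$ has expectation $2(1-1/c)\Lambda$.

The total weight from a vertex to one adjacent color has mean at most one and variance at most $cK^{-1/2}$. The expected sum of all excesses over one is therefore $o(\nu)$. Reduce the weights until there is no excess. This lowers the expected objective by $o(\nu)$.

Between each two consecutive colors we now have a bipartite fractional matching. The bipartite matching polytope is integral, so each can be replaced by a matching without lowering the objective. Let $\Gamma$ be the union of these matchings. If $c=2$, it is a matching. In general it has maximum degree two. It has no cycle, since a vertex of highest color on a cycle would have two neighbors of the preceding color.

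For some coloring, the objective of $\Gamma$ is at least $2(1-1/c)\Lambda-o(\nu)$. This gives (B.1). ∎

Since $|\Gamma|\le b\nu/2$, inequality (B.1) implies
$$|\Gamma|\ge\frac{b\nu}2-\frac{C\nu}L,\qquad\sum_{e\in\Gamma}|e|\le\frac{b\nu}2t^{1/d}+\frac{C\nu}L.\tag{B.4}$$

### B.3. Long edges and patching

The next two lemmas adapt the usual exchange and patching arguments of Euclidean optimization (Yukich, 1998) to forbidden edges. In both, the construction is the MDP or the SHP and $l\le k$. Thus $G_{l-1}$ has maximum degree at most $K-1$.

**Lemma 10.** *Suppose that the ball $B(z,4s)$ is covered by $C_0$ sets of diameter at most $s$. Then at most $4C_0K$ edges of $G_l^*$ have an endpoint in $B(z,s)$ and length greater than $5s$.*

*Proof.* Write such an edge as $uu'$ with $u\in B(z,s)$. Then $|zu'|>4s$. Let $w$ be the point at distance $4s$ from $z$ on a shortest geodesic from $z$ to $u'$. Group the edges by a covering set containing $w$. For the SHP, also group them by whether $u$ precedes $u'$ along the path.

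For two edges in one group, $|u_1u_2|\le2s$ and
$$|u_1'u_2'|\le|zu_1'|+|zu_2'|-7s\le|u_1u_1'|+|u_2u_2'|-5s .$$
Replacing them by $u_1u_2$ and $u_1'u_2'$ gives a shorter matching or Hamiltonian path. One of the new edges must therefore lie in $G_{l-1}$. For a fixed first edge, this leaves at most $2(K-1)$ choices of the second. Each of the at most $2C_0$ groups thus has at most $2K$ members. ∎

**Lemma 11.** *Consider $j\ge2K$ vertex-disjoint paths, possibly single vertices, whose ends all lie in $V$. They can be joined into one cycle by edges outside $G_{l-1}$ of total length at most $CAK^{1/d}j^{1-1/d}$.*

*Proof.* While $i>2K$ paths remain, choose one end of each. By the pigeonhole principle, some $K+1$ of these ends lie in a set of diameter at most $CA(K/i)^{1/d}$. Two of them are not adjacent in $G_{l-1}$, and we join them. These steps cost at most $CAK^{1/d}j^{1-1/d}$ in total.

When $2K$ paths remain, orient them. Draw an arc from one path to another if the end of the first and the start of the second are not adjacent in $G_{l-1}$. All in-degrees and out-degrees are at least $K$. A digraph whose in-degrees and out-degrees are at least half its order has a Hamiltonian cycle (Ghouila-Houri, 1960). Joining the paths along this cycle costs at most $CAK$. ∎

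### B.4. A bound for every layer

Let $T=G_l^*$ with $l\le k$, and put $t=(l-1)/k$. Write $T[S]$ for the set of edges of $T$ with both ends in $S$. We claim that
$$\sum_{e\in T[V^+]}(L-|e|)_+\ \ge\ \frac{b\nu}2\big(L-t^{1/d}-CL^{-2/3}\big).\tag{B.5}$$
Each layer has at most $b|S|/2$ edges within any vertex set $S$. Hence Lemma 9 applies to $H=G_{l-1}[V]$. Let $\Gamma$ be the resulting graph.

**Matchings and paths.** Let $V'$ consist of the vertices of $V$ that have $b$ neighbors in $T[V]$. A vertex of $V\setminus V'$ is of one of three types:

- It lies within $L$ of the boundary of $B_A$. There are at most $C\nu L^{-2}$ of these.
- It meets an edge of $T$ longer than $L$. Covering $B_A$ by $C(A/L)^d$ balls of radius $L/5$ and applying Lemma 10, we find at most $C\nu L^{-d}$ of these.
- It is unmatched, or it is an end of the path. There are at most two of these.

Therefore
$$|V\setminus V'|\le C\nu L^{-2},\qquad|T[V]|\ge b\nu/2-C\nu L^{-2}.\tag{B.6}$$

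We build a competitor to $T$ by deleting $T[V]$ and inserting $\Gamma'=\Gamma[V']$. By (B.4) and (B.6), $|\Gamma'|\ge b\nu/2-C\nu/L$.

For the MDP, an even number $j\le C\nu/L$ of vertices of $V'$ are left uncovered. Join them into a cycle by Lemma 11, and keep every second edge.

For the SHP, first close $T$ into a cycle through an auxiliary vertex outside $V$. Deleting $T[V]$ isolates the vertices of $V'$. After inserting $\Gamma'$, we have $j=|T[V]|-|\Gamma'|\le C\nu/L$ disjoint paths, which cover all vertices and have their ends in $V$. Join them by Lemma 11, and remove the auxiliary vertex.

In either case, if $j<2K$, we first discard edges of $\Gamma'$ until $j\ge2K$. The bound $j\le C\nu/L$ is preserved, because $K\le2\nu/A^d$.

The competitor avoids $G_{l-1}$, and its joining edges have total length at most
$$CAK^{1/d}(\nu/L)^{1-1/d}\le C\nu L^{-2/3}.$$
The optimality of $T$ and (B.4) give
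$$\sum_{e\in T[V]}|e|\le\frac{b\nu}2t^{1/d}+C\nu L^{-2/3}.$$
Together with (B.6), this proves (B.5).

**Spanning trees.** Let $T_s$ and $\Gamma_s$ consist of the edges of $T$ and $\Gamma$ shorter than $s$. By Kruskal's algorithm, $T_s$ has the same components as the graph of all pairs outside $G_{l-1}$ that are shorter than $s$. Since $\Gamma_s$ is a forest, at most $\nu-|\Gamma_s|$ of these components meet $V$.

Root each such component at a vertex of $V$. The other vertices of $V$ have distinct parent edges, so at least $|\Gamma_s|$ edges of $T_s$ meet $V$. For $s\le L$, these edges lie within $V^+$. Integrating over $s\in(0,L)$ and using (B.1) proves (B.5).

### B.5. Summing over the layers

Sum (B.5) over $l\le k$, and use $\sum_{l\le k}((l-1)/k)^{1/d}\le kd/(d+1)$. This gives
$$\sum_{e\in G_k[V^+]}(L-|e|)_+\ge\frac{K\nu}2\Big(L-\frac d{d+1}-CL^{-2/3}\Big).$$
We have $(L-s)_+\le L-1+(1-s)_+$ and $|G_k[V^+]|\le(1+CL^{-2})K\nu/2$. Hence
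$$\sum_{e\in G_k[V^+]}(1-|e|)_+\ge\frac{K\nu}2\Big(\frac1{d+1}-CL^{-2/3}\Big).$$

On the other hand, $v_d^{-1}\int(1-\|z\|)_+dz=1/(d+1)$. By (L1) and (L2), the sum of $(1-|e|)_+$ over *all* pairs in $V^+$ is at most $\frac{K|V^+|}2\big(\frac1{d+1}+o(1)\big)$. Subtracting,
$$\sum_{e\subset V^+,\ e\notin G_k}(1-|e|)_+\le CK\nu L^{-2/3}.$$

Thus $G_k$ misses at most $CK\nu L^{-1/3}$ pairs in $V^+$ of length below $1-L^{-1/3}$. By (L2), at most $CK\nu L^{-1/3}$ pairs in $V^+$ have length within $L^{-1/3}$ of one. By (L1) and the monotonicity of $\rho$ in the distance, a pair of $G_k^\circ$ that starts in $V$ has length at most $1+o(1)$. We conclude that
$$\#\{(i,j)\in G_k^\circ\setminus G_k:\ Z_i\in V\}\le CK^2A^dL^{-1/3}.\tag{B.7}$$
For each regular $x$, this holds with probability tending to one.

### B.6. From local to global

Define
$$M_i=\min\big\{1,\ K^{-1}\#\{j:(i,j)\in G_k^\circ\setminus G_k\}\big\}.$$
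The out-degrees in $G_k^\circ$ are concentrated at $K$, so the truncation changes the expectation by $o(1)$. Put
$$E_N(x)=\{z:N\rho(x,z)\le KA^d/2\},\qquad Y_N(x)=\frac1{KA^d}\sum_iM_i\,\mathbb 1\{Z_i\in E_N(x)\}.$$

For regular $x$ and large $N$, we have $E_N(x)\subset B_A$. By (B.7), $Y_N(x)\le CL^{-1/3}$ with probability tending to one. Since $P(E_N(x))=KA^d/(2N)$, the second moment of $Y_N(x)$ is bounded uniformly in $x$ and $N$. Therefore
$$\limsup_N\int\mathbb EY_N(x)\,P(dx)\le CL^{-1/3}.$$

By Fubini's theorem, $\int Y_N\,dP=N^{-1}\sum_iM_i\,w_N(Z_i)$, where
$$w_N(z)=\frac N{KA^d}\,P\{x:z\in E_N(x)\}.$$
Applying (L1) at a regular point $z$ gives $\liminf_Nw_N(z)\ge1/2$. Since $M_i\le4M_iw_N(Z_i)+\mathbb 1\{w_N(Z_i)<1/4\}$, we get $\limsup_NN^{-1}\sum_i\mathbb EM_i\le CL^{-1/3}$.

Letting $L\to\infty$ yields $\mathbb E|G_k^\circ\setminus G_k|=o(NK)$. Finally, $|G_k|\le NK$ and $\mathbb E|G_k^\circ|=(1+o(1))NK$, so $\mathbb E|G_k\setminus G_k^\circ|=o(NK)$ as well. ∎

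## Appendix C. Proofs of Theorem 3 and Corollary 4

**A law of large numbers for rows.** Put $\eta=pf_X/f$. Let $\omega(x,u)\in[0,1]$ be any measurable function that vanishes for $u>1$, and let $\bar\omega(x)=\int_0^1\omega(x,u)\,du$. Then, uniformly in $i$,
$$\frac1K\sum_{j\le m,\ j\ne i}\omega(Z_i,u_{ij})-\eta(Z_i)\,\bar\omega(Z_i)\to0\quad\text{in }L^2.\tag{C.1}$$
The same holds for the sum over $j>m$, with $1-\eta$ in place of $\eta$.

To see this, condition on $Z_i=x$. The normalized sum has variance $O(1/K)$ and mean
$$(1+o(1))\,\frac NK\int\omega\big(x,N\rho(x,y)/K\big)\,\eta(y)\,P(dy).$$
At a regular $x$, replacing $\eta(y)$ by $\eta(x)$ changes this by $o(1)$. Since $\rho(x,\cdot)$ is uniform under $P$, the mean tends to $\eta(x)\bar\omega(x)$. Bounded convergence gives (C.1).

**Weights (E) and (G).** The statement for (E) is Theorem 1. For (G), the ratios $\mathbb E|G_l\triangle G_l^\circ|/(Nl)$ are bounded. They tend to zero uniformly over $\sqrt k\le l\le k$, because Theorem 1 applies to every such sequence of $l$. Hence $W_{ij}$ may be replaced by $k^{-1}\sum_{l\le k}\mathbb 1\{u_{ij}\le l/k\}$ at a total expected cost of $o(Nk)$. This quantity vanishes off $G_k^\circ$ and is within $1/k$ of $(1-u_{ij})_+$.

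**Weight (O).** Let $\lambda_{ij}=Nv_dD(Z_i,Z_j)^d/K$. When $Z_i=x$ is regular, $\lambda_{ij}f(x)/u_{ij}\to1$ uniformly over the $j$ with $(i,j)\in G_k^\circ$. Apply (C.1) to $\mathbb 1\{tf(x)<u\le1\}$ and average over $i$. Since $\Psi$ is continuous, the fraction of pairs in $G_k^\circ$ with $\lambda_{ij}>t$ tends to $\Psi(t)$ in probability. By Theorem 1 the same is true in $G_k$, and by monotonicity the convergence is uniform in $t$.

It follows that $W_{ij}=\Psi(\lambda_{ij})+o_P(1)$ uniformly on $G_k$. As $\Psi$ is uniformly continuous in $\log t$,
$$\sum_{i\neq j}|W_{ij}-\omega(Z_i,u_{ij})|=o_P(NK).$$
The sum is at most $NK+|G_k^\circ|$, so uniform integrability gives convergence in expectation.

The assertion on row averages follows from (C.1). Indeed, for independent uniform $U,U'$ and $Z'\sim P$,
$$\bar\omega(x)=\mathbb P\{U/U'<f(x)/f(Z')\}=a(x).\qquad∎$$

**Proof of Corollary 4.** Cover the support by balls of radius $s/5$ and apply Lemma 10. Each layer then has at most $C_fKs^{-d}$ edges longer than $s$, where $C_f$ depends on $d$ and the support. So the fraction of edges of $G_k$ with $\lambda_{ij}^{1/d}>t$ is $O(t^{-d})$, deterministically. Their empirical first moment therefore converges:
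$$\frac1{|G_k|}\sum_{(i,j)\in G_k}\lambda_{ij}^{1/d}\ \to\ \mathbb E\big(U/f(Z)\big)^{1/d}=\frac d{d+1}\int f^{1-1/d}\quad\text{in probability}.$$

Hence the first $k$ layers have total length $(1+o_P(1))\frac d{d+1}c_Nk^{1+1/d}$, where $c_N=\frac{bN}2\big(\frac b{Nv_d}\big)^{1/d}\int f^{1-1/d}$. The lengths of the layers are nondecreasing, because the feasible sets shrink. The $k$th length thus lies between the averages of the preceding and the following $\lceil\varepsilon k\rceil$ lengths. Apply the formula for the total length to both averages, and let $\varepsilon\to0$. ∎

## Appendix D. Proof of Theorem 5

Let $\xi_i=\mathbb 1\{i\le m\}-m/N$ and $Q(\xi)=\sum_{i,j}W_{ij}\xi_i\xi_j$. Expanding $U_w$ gives
$$U_w=\text{const}+Q(\xi)+\frac{2(n-m)}{N(N-2)}\sum_{i,j}W_{ij}\xi_i,$$
where the constant does not depend on the labels. Since $\sum_{i,j}W_{ij}\le NK$, the last term is $O(K)$. So is the permutation mean of $Q$. Writing $\mu_w$ for the permutation mean of $U_w$, we have
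$$U_w-\mu_w=Q(\xi)+O(K).\tag{D.1}$$

Theorem 3, (C.1) and the law of large numbers give
$$\frac{Q(\xi)}{NK}\to\int\bar\omega\,(\eta-p)^2\,dP\quad\text{in probability}.$$
The limit is positive, because $\bar\omega>0$ almost surely and $F_X\ne F_Y$. By (2), $\sigma_w^2\le CNK$. Hence $Z_w\to\infty$ in probability.

The permutation mean of $T_R$ is at most two, so its permutation critical value is at most $2/\alpha$. Both calibrations therefore have power tending to one. ∎

## Appendix E. Proof of Theorem 6

We first work under the null hypothesis, on the MDP or the SHP. Given the pooled sample, the labels are uniformly distributed. Each row of $W$ sums to at most $K$, and $\sum_{i,j}W_{ij}^2\asymp NK$ for all three weights. Since $K=o(N)$, (2) and (D.1) give
$$\sigma_w^2=(1+o(1))\,2p^2q^2\sum_{i,j}W_{ij}^2,\qquad Z_w=Q(\xi)/\sigma_w+o(1).$$

**A joint permutation limit.** Let $s_1,\dots,s_N$ be numbers with $\sum_is_i=0$, $N^{-1}\sum_is_i^2\to\sigma^2$ and $\max_i|s_i|=o(\sqrt N)$. We show that, under the permutation law,
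$$\Big(Q(\xi)/\sigma_w,\ N^{-1/2}\sum_is_i\xi_i\Big)\to N_2\big(0,\operatorname{diag}(1,pq\sigma^2)\big).\tag{E.1}$$

First use independent Bernoulli$(m/N)$ labels, with centered version $\xi'$. A linear combination of the two coordinates is a multilinear polynomial of degree two. Its variance is bounded, and the sum of squared coefficients involving any one variable tends to zero uniformly. For such polynomials in independent variables with bounded standardized third moments, replacing the variables by Gaussians of the same mean and variance does not change the limit law (Mossel et al., 2010).

After diagonalizing $W$, the Gaussian version has the form $\sum_j\{\kappa_j(\zeta_j^2-1)+\beta_j\zeta_j\}$, with independent standard normal $\zeta_j$. The operator norm of $W$ is at most $K$, so $\max_j|\kappa_j|=O(\sqrt{K/N})\to0$. The characteristic function is therefore $\exp\{-t^2(2\sum\kappa_j^2+\sum\beta_j^2)/2\}+o(1)$. This proves (E.1) for $\xi'$.

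To obtain $\xi$ from $\xi'$, let $S$ be the label class that is too large, and flip a uniformly chosen subset $J\subset S$ of the required size. Then $|J|/|S|=O_P(N^{-1/2})$. Given $\xi'$, for any vector $y$, the sum $\sum_{i\in J}y_i$ has mean $\frac{|J|}{|S|}\sum_{i\in S}y_i$ and variance at most $\frac{|J|}{|S|}\sum_iy_i^2$. We apply this twice.

- For $y=s$, we have $\sum_{i\in S}y_i=O_P(\sqrt N)$. Hence $\sum_{i\in J}s_i=O_P(N^{1/4})$.
- For $y=W\xi'$, we have $\sum_{i\in S}y_i=O_P(K\sqrt N)$ and $\sum_iy_i^2=O_P(NK)$. Hence $\sum_{i\in J}y_i=O_P(K+N^{1/4}K^{1/2})$.

Taking conditional expectations also gives $\sum_{i,j\in J}W_{ij}=O_P(K)$. Thus $Q(\xi)-Q(\xi')=o_P(\sqrt{NK})$, and (E.1) follows.

**The second component.** We have $U_{\rm diff}=\text{const}+2K\sum_i\bar W_i\xi_i$. For the overall rank, $\bar W_i$ and $a$ lie in $[0,1]$, so Theorem 3 gives $N^{-1}\sum_i(\bar W_i-a(Z_i))^2\to0$ in probability. If $f$ is not almost surely constant, then $\operatorname{Var}_P(a)>0$. Hence
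$$Z_{\rm diff}=\frac{\sum_i\xi_i\,a(Z_i)}{\sqrt{Npq\operatorname{Var}_P(a)}}+o_P(1).$$

**Local alternatives.** By differentiability in quadratic mean (van der Vaart, 1998, Theorem 7.2), the log-likelihood ratio of (3) is
$$-\frac\tau{\sqrt N}\sum_i\xi_ih(Z_i)+\frac{\tau q}{\sqrt N}\sum_ih(Z_i)-\frac{q\tau^2}2\operatorname{Var}_P(h)+o_P(1).$$
Apply (E.1), given the pooled sample, to centered linear combinations of $a(Z_i)$ and $h(Z_i)$. Its conditions hold in probability because $h\in L^2(P)$. The conditional limit is nonrandom. The second sum above is a function of the pooled sample, and is therefore asymptotically independent of the other statistics.

It follows that $Z_w$, $Z_{\rm diff}$ and the log-likelihood ratio are jointly asymptotically normal. The limiting covariances of the last with the first two are $0$ and $\delta$. Le Cam's third lemma proves part 2. Omitting $Z_{\rm diff}$, the same argument proves the limit in part 1 for the MDP and SHP, with any weight and any density.

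**Comparison of graphs.** Let $W$ come from any of the four graphs. Let $W'$ be the matrix of the same weight type on the $K$-MDP, with statistic $Z_w'$. By Theorem 3, $\sum_{i,j}(W_{ij}-W_{ij}')^2=o_P(NK)$. The permutation second moment of $Z_w-Z_w'$ is at most $4\sigma_w^2(W-W')/\sigma_w^2(W')$, which tends to zero in probability by (2). Thus $Z_w-Z_w'=o_P(1)$ under the null, and by contiguity under (3). ∎

## Appendix F. Proof of Corollary 7

The scale family is differentiable in quadratic mean, with score $h=-d-x\cdot\nabla\log f$ (van der Vaart, 1998, Lemma 7.6). Write $a=\Theta(f)$ with $\Theta(t)=\mathbb E\chi(t/f(Z'))$, and let $\Xi(t)=\int_0^t\Theta$. Both $\Xi(f)$ and $x\cdot\nabla\Xi(f)$ are integrable. Integration by parts with a cutoff gives
$$\operatorname{Cov}_P(a,h)=-d\int f\,\Theta(f)-\int x\cdot\nabla\Xi(f)=-d\int\{f\,\Theta(f)-\Xi(f)\}.$$

The function $\psi(r)=r\chi(r)-\int_0^r\chi$ equals $r^2/4$ for $r\le1$, and $\frac14+\frac12\log r$ for $r>1$. The last integral above equals $\mathbb E[e^{-\Delta}\psi(e^\Delta)]$. Since $\Delta$ is symmetric,
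$$\operatorname{Cov}_P(a,h)=-d\,\kappa,\qquad\kappa=\tfrac14\,\mathbb E\big[(1+|\Delta|)e^{-|\Delta|}\big].$$

Next, $a(Z)$ is a conditional expectation of the uniform variable $\Psi(U/f(Z))$. So $\operatorname{Var}_P(a)\le1/12$, and the efficiency is at least $12d^2\kappa^2/I$. This is the first claim.

For a centered Gaussian law, $I=2d$, and $\Delta$ is the difference of two independent Gamma$(d/2)$ variables. The function $(1+|t|)e^{-|t|}/4$ is the density of the difference of two independent Gamma$(2)$ variables. Hence $\kappa$ is the density at zero of the difference of two independent Gamma$(s)$ variables, with $s=d/2+2$:
$$\kappa=\frac{\Gamma(2s-1)}{2^{2s-1}\Gamma(s)^2}=\frac{\Gamma(s-\frac12)}{2\sqrt\pi\,\Gamma(s)} .$$

By log-convexity, $\Gamma(s)^2\le(s-\frac12)\Gamma(s-\frac12)^2$. Thus $\kappa^2\ge1/\{2\pi(d+3)\}$, and the efficiency is at least $6d\kappa^2\ge3d/\{\pi(d+3)\}$. ∎
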